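# Autonomous Exploration from Blackbox RL Algorithms with Optimal Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to turn a regret-minimizing reinforcement learning algorithm into an algorithm that learns to reach every state incrementally reachable in $L$ steps. Let $T_0$ be the time after which the regret per step of the black box is at most $\epsilon$. The conversion of Gajane, Auer and Ortner has a sample complexity bound of at least $S^2AL\cdot T_0$ for $S$ reachable states and $A$ actions. We give a conversion that finds all required states and policies within $\tilde O(J(T_0+L/\epsilon^2))$ steps. Here $J<S$ is the number of layers of the reachable set, which can be logarithmic in $S$. We prove that the factor $J$ is necessary. Our black box must have low regret when the environment is coupled with a known memory, and we show that some such strengthening is unavoidable. If the black box also tolerates changes of task, a single run and $\tilde O(T_0+SL/\epsilon^2)$ steps suffice.

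## 1 Introduction

An agent that receives no rewards can still learn to move around its environment. [Lim and Auer, 2012] formalized this task as autonomous exploration. Given a radius $L$, the agent has to find the states that are incrementally reachable in $L$ expected steps, together with a policy for each of them.

[Gajane *et al.*, 2023] proposed to solve this problem by calling a regret minimizer as a black box. A reinforcement learning (RL) algorithm that exploits the structure of an environment should then yield an explorer that exploits the same structure. However, their conversion may restart the black box $S^2AL$ times. This factor alone exceeds the number of state-action pairs to be explored, so most of the benefit of structure is lost. We determine how much overhead a conversion really needs.

### 1.1 Related Work

Dedicated algorithms for autonomous exploration are due to [Lim and Auer, 2012; Tarbouriech *et al.*, 2020; Cai *et al.*, 2022; Chen *et al.*, 2023]. The last of these introduced the layers that we use. [Tarbouriech *et al.*, 2022] treat multi-goal exploration in tabular and linear mixture MDPs, using truncated episodes as we do. [Wagenmaker and Jamieson, 2022] use regret minimizers for experiment design in linear MDPs. Regret minimization in an environment coupled with a known automaton is studied by [Bourel *et al.*, 2023]. An overhead logarithmic in the number of tasks is known for tabular task-agnostic exploration [Zhang *et al.*, 2020] and, with an additional cost per task, for collaborative PAC learning [Blum *et al.*, 2017].

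Several of our ingredients have precedents. We take the online-to-batch construction of output policies from [Gajane *et al.*, 2023]. Rewarding one agent for finding tasks on which it beats another is the idea behind asymmetric self-play [Sukhbaatar *et al.*, 2018] and PAIRED [Dennis *et al.*, 2020]. Isolation by random hashing goes back to [Valiant and Vazirani, 1986], and geometrically shrinking hash tables are used in sparse recovery [Gilbert *et al.*, 2012]. The tests of random precision in Appendix B follow an idea of [Levin, 1987].

### 1.2 Main Contribution

We reduce the overhead of the conversion from $S^2AL$ to the number of layers $J$, and prove a matching lower bound. For $\sqrt T$-regret algorithms, the dependence on the accuracy also improves from $\epsilon^{-4}$ to $\epsilon^{-2}$.

The main step turns the *average* guarantee provided by low regret into a guarantee for *every* target state. It uses polylogarithmically many runs of the black box. It neither enumerates actions nor tests targets one at a time, so it can certify policies for states that were never visited. It also gives a black-box solution of the multi-goal stochastic shortest path problem with unit costs, a direction left open by [Gajane *et al.*, 2023].

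## 2 Problem Setting

The environment has a countable state space $\mathcal S$, a set of $A$ actions, a starting state $s_0$ and unknown transition probabilities $P$.

**Assumption 1.** *There is an action* RESET *that leads from every state to $s_0$.*

**Definition 1** (Navigation time)**.** *A policy, possibly randomized and history-dependent, is* on $K\subseteq\mathcal S$ *if it plays* RESET *outside $K$. Let $\tau_\pi(g)$ be the expected time that $\pi$ needs to reach $g$ from $s_0$, and let $\tau_K(g)$ be its minimum over the policies on $K$.*

Since actions are finite in number and costs are nonnegative, some deterministic stationary policy on $K$ minimizes the expected hitting time of $g$ from all states simultaneously [Puterman, 1994, Section 7.3]. All sets $K$ below contain $s_0$.

**Definition 2** (Layers and depth)**.** *Let $\mathcal T_L(K):=\{g:\tau_K(g)\le L\}$, $K_0^*:=\{s_0\}$ and $K^*_{j+1}:=\mathcal T_L(K_j^*)$. The set of* incrementally reachable states *is $\mathcal S_L^\to:=\bigcup_jK^*_j$. Its* depth *$J$ is the least $j$ with $K_j^*=\mathcal S_L^\to$.*

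By [Chen *et al.*, 2023, Lemma 1], this is the finite set defined by [Lim and Auer, 2012], the sets $K_j^*$ increase, and $\mathcal T_L(\mathcal S_L^\to)=\mathcal S_L^\to$. In particular $J<|\mathcal S_L^\to|$. The gap can be exponential: a deterministic binary tree has $J=\lfloor L\rfloor$ and $|\mathcal S_L^\to|\ge2^J$. As $\mathcal T_L$ is monotone,

$$\mathcal T_L(K)\subseteq K\quad\Longrightarrow\quad\mathcal S_L^\to\subseteq K.\tag{1}$$

Fix $L\ge1$ and $\epsilon\in(0,1]$, and write

$$\bar L:=(1+\epsilon)L,\qquad\mathcal X:=\mathcal S^\to_{\bar L},\qquad S:=|\mathcal X|.$$

An output is *correct* if it consists of a set $\mathcal K\supseteq\mathcal S_L^\to$ and policies with $\tau_{\pi_g}(g)\le\bar L$ for all $g\in\mathcal K$.

**Definition 3** (Induced MDP)**.** *An* induced MDP over $K$ with period $D$ *couples the environment with a memory as follows.*

- *Time is divided into episodes of $D$ steps. All episodes start in the same state, with the environment in $s_0$.*
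- *Before an episode first uses the environment, a target $g$ is written to the memory. Environment states outside $K\cup\{g\}$ are merged into one auxiliary state. Their names are disclosed when the episode ends.*
- *Each step updates the memory and executes at most one action in the environment. Outside $K$ this action must be* RESET.
- *The action sets, the possibly random memory updates and the rewards in $[0,1]$ are known. Only $P$ is unknown.*

Let $v^*$ be the optimal expected reward of an episode. For an algorithm $\mathfrak A$, let $v_i$ be the expected reward of episode $i$, given the earlier episodes and the random seed of $\mathfrak A$. The *regret* after $T=ND$ steps is $\sum_{i\le N}(v^*-v_i)$. Its expectation is the usual expected average-reward regret.

**Assumption 2.** *In every induced MDP over a set $K\subseteq\mathcal X$, and for every $T=ND$ given in advance, the expected regret of $\mathfrak A$ is at most $B(|K|,A)\,T^\alpha D^\beta$. The constants $\alpha\in[0,1)$, $\beta\ge0$ and the nondecreasing function $B$ are known.*

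This differs from the hypothesis of [Gajane *et al.*, 2023]. It is weaker in that it concerns only expected regret. It is stronger in that the memory is not charged for: $B$ counts only states of the environment, and $D$ is the period rather than the diameter. Section 3.4 shows that such black boxes exist and that some strengthening is needed.

We set

$$T_0:=\left(\frac{B(S,A)\,L^\beta}{\epsilon}\right)^{\frac1{1-\alpha}}.$$

The notation $\tilde O$ hides constants depending on $\alpha,\beta$ and factors polylogarithmic in the other parameters. Polylogarithmic factors in the regret bound may be included in $B$, which affects only the hidden terms.

## 3 Algorithm and Main Result

Our algorithm, CHALLENGE-EXPLORE, works in rounds. Each round takes the current set $K$ of known states and approximates $\mathcal T_L(K)$. To do so, it keeps a plan for every target and repeatedly rewards the black box for beating these plans. We use the constants

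$$H:=\lceil6L\rceil\,\lceil\log_2(24/\epsilon)\rceil,\qquad D:=8H,\qquad\theta:=(1+\epsilon/2)L.$$

### 3.1 Major Steps of the Algorithm

**Trials and plans.** A *trial* for a target $g\neq s_0$ starts in $s_0$ and follows a deterministic policy on $K$ that sees only merged states. It ends with a RESET once $g$ is reached or $H$ steps have passed. Its *cost* is the hitting time of $g$ if $g$ is reached, and $H+1+\bar L\le2H$ otherwise. There is also an option PASS, which does nothing and has cost $\theta$.

A *plan* $\rho$ for $g$ is a finite mixture of such policies and PASS, and $c_g(\rho)$ denotes its expected cost. A *table* $\sigma$ assigns a plan $\sigma_g$ to every $g\ne s_0$. All tables below equal PASS on all but finitely many targets.

**The challenge MDP.** Fix a table $\sigma$, a margin $t\in[0,L]$ and a hash function $f:\mathcal S\setminus\{s_0\}\to\{1,\dots,m\}$. An episode proceeds as follows.

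1. A bucket $b\in\{1,\dots,m\}$ is drawn uniformly and shown to $\mathfrak A$.
2. $\mathfrak A$ may skip the episode, for a payoff $Y=0$. Otherwise it names a target $g$ with $f(g)=b$ and then either plays PASS or steers a trial. Let $C$ be the resulting cost.
3. If a target was named, $\sigma_g$ is executed with fresh randomness, at cost $C'$. The payoff is $Y=C'-C-t\in[-3H,2H]$.
4. The preceding steps are padded to length $3H$ and carry no reward. Each of the last $5H$ steps has reward $(Y+3H)/(5H)$.

This is an induced MDP over $K$ with period $D$. The reward of an episode is $Y+3H$, so regret can be measured in payoffs.

**Updating the table.** Suppose that $\mathfrak A$ is run for $N$ episodes. The $i$-th *hypothesis* is a copy of $\mathfrak A$, including its seed, taken at the start of episode $i$. For each bucket, it either skips or specifies a target $g$ and a plan $\rho$. Its choices can be read off without using the environment.

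Let $\sigma^i$ be the table obtained from $\sigma$ by making these replacements $\sigma_g\leftarrow\rho$ in *all* buckets. The *updated table* is the mixture $\sigma'_g:=\frac1N\sum_i\sigma_g^i$.

**Contests.** The procedure CONTEST$(\sigma,m,t,\xi)$ selects the best of several runs. In its $\ell$-th call overall, set $\delta_\ell:=\delta/(2\ell^2)$ and $R:=\lceil\log_2(2/\delta_\ell)\rceil$. Let $N$ be the least integer with

$$B(|K|,A)(ND)^\alpha D^\beta\le\xi N\qquad\text{and}\qquad N\ge\frac{13H^2}{\xi^2}\ln\frac{4R}{\delta_\ell}.\tag{2}$$

Perform $R$ independent runs of $N$ episodes. Each run uses a new copy of $\mathfrak A$ and a new hash function with independent uniform values. The *score* of the contest is the largest average payoff of a run, and its *table* is the updated table of that run.

---

**Algorithm 1** CHALLENGE-EXPLORE

**Input:** $L$, $\epsilon$, $\delta$ and the black box $\mathfrak A$.

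**Initialization:** $\mathcal K\leftarrow\{s_0\}$.

**In each round:** Compute $K^+\leftarrow$ EXPAND$(\mathcal K)$ and store the returned plans, replacing older ones. Stop if $K^+\subseteq\mathcal K$. Otherwise set $\mathcal K\leftarrow\mathcal K\cup K^+$.

**Procedure** EXPAND$(K)$. For $k=1,2,4,8,\dots$:

1. Set $\eta:=\frac{\epsilon L}{8(k+2)}$, $\xi:=\eta/144$ and $\sigma\equiv$ PASS.
2. **Improvement:** For $j=1,\dots,k$, replace $\sigma$ by the table of CONTEST$(\sigma,2^{k-j},j\eta,\xi)$.
3. **Check:** Run CONTEST$(\sigma,1,(k+1)\eta,\xi)$ and discard its table. If the score is at most $\xi$, return
$$K^+:=\{s_0\}\cup\{g:\sigma_g\text{ plays PASS with probability at most }1/2\}$$
and, for $g\in K^+\setminus\{s_0\}$, the plan $\rho_g$ obtained by conditioning $\sigma_g$ on not playing PASS.

---

### 3.2 Description of the Output Policy

The policy $\pi_g$ draws a component of $\rho_g$ and performs a trial with it. It repeats this, with independent draws, until $g$ is reached.

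### 3.3 Performance Guarantee

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$,* CHALLENGE-EXPLORE *has the following properties.*

*(a) At all times $\mathcal K\subseteq\mathcal S^\to_{(1+\epsilon)L}$. After $J$ rounds, and also at termination, $\mathcal K\supseteq\mathcal S_L^\to$.*

*(b) Each round takes $\tilde O(T_0+L/\epsilon^2)$ exploration steps. The algorithm terminates after at most $J+1+|\mathcal X\setminus\mathcal S_L^\to|\le S$ rounds.*

*(c) At all times $\tau_{\pi_g}(g)\le(1+\epsilon)L$ for every $g\in\mathcal K$. After $J+1$ rounds, and also at termination, $\tau_{\pi_g}(g)\le\tau_{\mathcal S_L^\to}(g)+\epsilon L$ for every $g\in\mathcal S_L^\to$.*

The output is therefore correct after $\tilde O(J(T_0+L/\epsilon^2))$ steps and remains correct afterwards. A user who knows a bound on $J$ can stop after that many rounds. Without such knowledge, the algorithm stops by itself within $\tilde O(S(T_0+L/\epsilon^2))$ steps.

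The factors $J$ and $S$ in these two bounds are optimal in the worst case.

**Theorem 2.** *Let $\alpha\in(0,1)$, $L\ge6$, $\epsilon\le1/6$, and let $J\ge2$ and $M\ge6$ be integers. There are a family of environments with depth $J$ and $S=J+1$, and one algorithm satisfying Assumption 2 in all of them with $\beta=1$ and $T_0=\Theta_\alpha(ML/\epsilon)$, for which the following holds. If the output of an exploration algorithm after $T$ steps is correct with probability at least $1/2$ in each environment, then $T=\Omega_\alpha(JT_0)$.*

The lower bound covers all exploration algorithms, including those that know the family and the code of the black box. For $M\ge1/\epsilon$, it matches Theorem 1 up to logarithmic factors.

The factor $J$ disappears for black boxes that need not be restarted. Call $\mathfrak A$ *persistent* if its regret bound also holds in the following situation. Between episodes, the induced MDP may be replaced adaptively by one with the same period over a larger set $K\subseteq\mathcal X$. Each episode is compared with the optimum of its own MDP. The bound, with the current value of $|K|$, is required to hold for all $N$ simultaneously with probability at least $1-\delta/4$.

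**Theorem 3.** *There is a conversion that makes a single run of a persistent black box. With probability at least $1-\delta$, it terminates after $\tilde O(T_0+SL/\epsilon^2)$ steps with a correct output and $\mathcal K\subseteq\mathcal X$.*

Theorems 2 and 3 are proved in Appendices A and B.

### 3.4 Relation to Existing Work

In our notation, the bound in [Gajane *et al.*, 2023, Theorem 1] is

$$\tilde O\Big(S^2AL\cdot T_0\cdot\epsilon^{-\max\{0,\,4-1/(1-\alpha)\}}\Big).\tag{3}$$

Theorem 1 replaces the whole factor multiplying $T_0$ by $J$. The next proposition, proved in Appendix C, explains why we changed the hypothesis. A guarantee for single targets, or for MDPs with few states, cannot give a bound free of $A$.

**Proposition 1.** *For $L\ge6$, $\epsilon\le1/6$ and $A\ge2$, there is a family of environments with $S\le2$ such that:*

*(i) An optimal policy for each single target is known in advance. Moreover, every induced MDP with $n$ states in total, memory included, can be learned with regret $\tilde O(\sqrt{nDT})$.*

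*(ii) Producing a correct output with probability $2/3$ takes $\Omega(LA/\epsilon^2)$ steps.*

On the other hand, standard optimism satisfies our hypothesis. Let $\Gamma\in[1,\infty]$ be a known bound on the number of successors in $\mathcal X$ of any state of $\mathcal X$ under any action. Call the environment *factored* if $\mathcal S=\{1,\dots,V\}^d$ and, for $a\ne$ RESET,

$$P(s'\mid s,a)=\prod_{j=1}^dP_j\big(s'_j\mid z_j(s,a)\big),$$

where the maps $z_j$ are known and their ranges have total size $Z$. The following is proved in Appendix D.

**Proposition 2.** *There are persistent algorithms satisfying Assumption 2 with $\alpha=\beta=1/2$ and*

*(i) $B=\tilde O\big(\sqrt{|K|\min(\Gamma,|K|)A}\big)$ in every environment;*

*(ii) $B=\tilde O(\sqrt{ZV})$ in factored environments, for all $K\subseteq\mathcal S$.*

This has three consequences.

**Unstructured environments.** Theorem 3 and Proposition 2(i) give $\tilde O(LS\min(\Gamma,S)A/\epsilon^2)$. Even with $\Gamma=\infty$, this is smaller than (3) for every $B\ge1$, so the change of hypothesis loses nothing in the original setting. For comparison, [Chen *et al.*, 2023, Theorem 1] obtain $\tilde O(LS\Gamma A/\epsilon^2+LS^2A/\epsilon+L^3S^2A)$. Given $\Gamma$, our bound omits the last two terms. We do not reach the lower bound $\Omega(LSA/\epsilon^2)$ of [Cai *et al.*, 2022]. To leading order, they attain it with $|\mathcal S^\to_{2L}|$ in place of $S$, and [Chen *et al.*, 2023] attain it under an identifiability assumption.

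**Multi-goal shortest paths.** Suppose that $\mathcal S$ is finite and the regret bound holds for $K=\mathcal S$. By Lemma 4 below, one call of EXPAND$(\mathcal S)$ finds *all* states reachable in $L$ steps, incrementally or not, with $\epsilon L$-optimal policies. The overhead is polylogarithmic in $|\mathcal S|$.

**Factored environments.** By Proposition 2(ii) and Eq. (5) below, this call takes $\tilde O(d^3LZV/\epsilon^2)$ steps, with only logarithms of $d$ hidden. All the earlier bounds quoted in this section are at least linear in $S$, which can be exponential in $d$.

## 4 Analysis

The proof of Theorem 1 has four steps. We first relate costs to navigation times. We then show that the payoffs of the black box reduce a potential that sums over all targets. Next, we show that each contest halves our bound on this potential. Finally, we verify the output of EXPAND and iterate over the layers.

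Fix $K$. Let $c_g^*:=\inf_\rho c_g(\rho)\le\theta$, where the infimum is over all plans. Define the *gap* and the *potential* by

$$\Delta_g(\sigma):=c_g(\sigma_g)-c_g^*\ge0,\qquad\Phi_t(\sigma):=\sum_{g\ne s_0}(\Delta_g(\sigma)-t)_+.$$

### 4.1 Costs and Navigation Times

**Lemma 1.** *(i) If $\tau_K(g)\le\bar L$, then some policy has expected cost at most $\tau_K(g)+\epsilon L/8$.*

*(ii) If a plan $\rho$ never plays* PASS *and $c_g(\rho)\le\bar L$, then the policy $\pi$ that repeats $\rho$ is on $K$ and satisfies $\tau_\pi(g)\le c_g(\rho)$.*

*Proof.* For a plan without PASS, let $p$ be the probability that the trial fails, and let $\mu$ be its expected length without the final RESET. Its expected cost is $c=\mu+p(1+\bar L)$.

(i) Take an optimal stationary policy on $K$. Since RESET is available, its expected hitting time from any state is at most $1+\bar L\le3L$. By Markov's inequality, each block of $\lceil6L\rceil$ steps reaches $g$ with conditional probability at least $1/2$. Hence $p\le\epsilon/24$ and $c\le\tau_K(g)+\epsilon L/8$.

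(ii) The assumption $c\le\bar L$ implies $p<1$. Trials are independent, and each failure adds one RESET. Therefore
$$\tau_\pi(g)=\frac{\mu+p}{1-p}=\frac{c-p\bar L}{1-p}\le c.\qquad\square$$

### 4.2 Payoffs Reduce the Potential

Consider one run on a challenge MDP. Let $y_i$ be the expected payoff of hypothesis $i$, and let $\bar y:=\frac1N\sum_iy_i$.

Naming $g$ and playing $\rho$ has expected payoff $c_g(\sigma_g)-c_g(\rho)-t$, and skipping has payoff $0$. The optimal expected payoff is thus

$$y^*=\frac1m\sum_{b=1}^m\ \sup_{g:\,f(g)=b}(\Delta_g(\sigma)-t)_+,\tag{4}$$

where empty buckets contribute $0$. We always have $\bar y\le y^*$. The regret bound and (2) give $\mathbb E[y^*-\bar y\mid f]\le\xi$.

**Lemma 2.** *The updated table satisfies $\Phi_t(\sigma')\le\Phi_t(\sigma)-m\bar y$.*

*Proof.* Suppose that hypothesis $i$ chooses $(g,\rho)$ in some bucket, and put $\Delta':=c_g(\rho)-c_g^*\ge0$. Its expected payoff in that bucket is
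$$\Delta_g(\sigma)-t-\Delta'\le(\Delta_g(\sigma)-t)_+-(\Delta'-t)_+.$$
The right-hand side is the decrease of the potential caused by the replacement $\sigma_g\leftarrow\rho$. Different buckets concern different targets, so summing over buckets gives $\Phi_t(\sigma^i)\le\Phi_t(\sigma)-my_i$. Gaps are affine under mixing, so $\Phi_t$ is convex. Averaging over $i$ finishes the proof. $\square$

An update may make some plans worse. Lemma 2 accounts for this, since any such damage is deducted from the payoff.

### 4.3 Progress in a Contest

**Lemma 3.** *Suppose that the regret bound holds over $K$, and consider the $\ell$-th contest, with $\xi=\eta/144$. Given the past, each of the following holds with probability at least $1-\delta_\ell$.*

*(i) If $t\ge\eta$ and $\Phi_{t-\eta}(\sigma)\le\eta m/12$, then the returned table satisfies $\Phi_t(\sigma')\le\eta m/24$.*

*(ii) Let $m=1$. If all gaps of $\sigma$ are at most $t$, then the score is at most $\xi$. If the score is at most $\xi$, then all gaps of $\sigma$ are at most $t+\eta$.*

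*Proof.* Payoffs lie in an interval of length $5H$. By the Azuma–Hoeffding inequality and (2), the average payoff of a run differs from its $\bar y$ by more than $\xi$ with probability at most
$$2\exp\big(-2N\xi^2/(25H^2)\big)\le\delta_\ell/(2R).$$
So, with probability at least $1-\delta_\ell/2$, all $R$ averages are accurate to within $\xi$.

(i) Let $G$ be the set of targets whose gap exceeds $t$. Each of them contributes more than $\eta$ to $\Phi_{t-\eta}(\sigma)$, so $|G|\le m/12$. A given $g\in G$ therefore shares its bucket with another element of $G$ with probability at most $1/12$.

By (4), the difference $\Phi_t(\sigma)-my^*$ is nonnegative and at most the total contribution of the colliding targets to $\Phi_t(\sigma)$. Hence
$$\mathbb E[\Phi_t(\sigma)-my^*]\le\frac{\Phi_t(\sigma)}{12}\le\frac{\eta m}{144}=\xi m.$$
Adding the regret, we find that $\Phi_t(\sigma)-m\bar y$ is nonnegative and has mean at most $2\xi m$. By Markov's inequality, it is at most $4\xi m$ with probability at least $1/2$. Some run achieves this with probability at least $1-2^{-R}\ge1-\delta_\ell/2$.

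The value $\bar y$ of the selected run is at most $2\xi$ below that of any other run. Lemma 2 now gives $\Phi_t(\sigma')\le6\xi m=\eta m/24$.

(ii) Here $y^*=\sup_g(\Delta_g(\sigma)-t)_+$. If $y^*=0$, then every run has $\bar y\le0$, so the score is at most $\xi$. By Markov's inequality, with probability at least $1-\delta_\ell/2$ some run has $y^*-\bar y\le2\xi$. A score of at most $\xi$ then implies $y^*\le4\xi\le\eta$. $\square$

Call a contest *faulty* if the part of Lemma 3 that applies to it fails. With probability at least $1-\sum_\ell\delta_\ell\ge1-\delta$, no contest is faulty.

### 4.4 Correctness and Cost of a Round

**Lemma 4.** *Suppose that the regret bound holds over $K$, that $n:=|\mathcal T_{\bar L}(K)|$ is finite, and that no contest is faulty. Then* EXPAND$(K)$ *returns at some $k=O(\log(2n/\epsilon))$, and*
$$\mathcal T_L(K)\subseteq K^+\subseteq\mathcal T_{\bar L}(K).$$
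*Every $g\in K^+$ satisfies $\tau_{\pi_g}(g)\le\min\{\bar L,\ \tau_K(g)+\epsilon L\}$. The call makes $O(k)$ contests, and the number of steps in the $\ell$-th contest is*

$$O\left(R\Big(B(|K|,A)D^\beta\,\frac{kH}{\epsilon L}\Big)^{\frac1{1-\alpha}}+RD\Big(\frac{kH}{\epsilon L}\Big)^2\ln\frac{4R}{\delta_\ell}\right).\tag{5}$$

*Proof.* **Termination.** If $g\notin\mathcal T_{\bar L}(K)$, then $c_g^*=\theta$ by Lemma 1(ii). The initial table therefore has $\Phi_0\le\theta n\le2Ln$.

Suppose that $2Ln\le\eta2^{k-1}/12$. This holds for all $k$ beyond a threshold of order $\log(2n/\epsilon)$. By induction, Lemma 3(i) gives $\Phi_{j\eta}\le\eta2^{k-j}/24$ after the $j$-th improvement. For $j=k$, all gaps are then at most $(k+1)\eta$, and the check succeeds by Lemma 3(ii).

**Output.** Whenever a check succeeds, for any value of $k$, Lemma 3(ii) shows that all gaps are at most $(k+2)\eta=\epsilon L/8$. Let $\lambda$ be the probability that $\sigma_g$ plays PASS. Then
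$$\lambda(\theta-c_g^*)+(1-\lambda)\big(c_g(\rho_g)-c_g^*\big)=\Delta_g(\sigma)\le\epsilon L/8.$$
Both terms are nonnegative, and the second is absent if $\lambda=1$.

If $\tau_K(g)\le L$, Lemma 1(i) gives $\theta-c_g^*\ge3\epsilon L/8$. Thus $\lambda\le1/3$ and $g\in K^+$.

Conversely, if $g\in K^+$, then $\lambda\le1/2$, and so
$$c_g(\rho_g)\le c_g^*+\epsilon L/4\le\theta+\epsilon L/4\le\bar L.$$
By Lemma 1(ii), $\tau_{\pi_g}(g)\le c_g(\rho_g)\le\bar L$ and $g\in\mathcal T_{\bar L}(K)$. Lemma 1(i) now applies and gives $\tau_{\pi_g}(g)\le\tau_K(g)+3\epsilon L/8$.

**Cost.** Since $k$ doubles, there are $O(k)$ contests in total. Each takes at most $RND$ steps. The first condition in (2) reads $(ND)^{1-\alpha}\ge B(|K|,A)D^\beta\cdot D/\xi$, and $D/\xi=O(kH/(\epsilon L))$. This gives (5). $\square$

### 4.5 Proof of Theorem 1

*Proof.* We work on the event that no contest is faulty.

(a) If $\mathcal K\subseteq\mathcal X$ at the start of a round, then Assumption 2 applies and $\mathcal T_{\bar L}(\mathcal K)\subseteq\mathcal T_{\bar L}(\mathcal X)=\mathcal X$. By Lemma 4, the inclusion $\mathcal K\subseteq\mathcal X$ is preserved.

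Since $K^+\supseteq\mathcal T_L(\mathcal K)$, induction gives $\mathcal K\supseteq K_r^*$ after round $r$. At termination we have $\mathcal T_L(\mathcal K)\subseteq\mathcal K$, and (1) applies.

(b) We have $n\le S$ and $H/L=O(\log(2/\epsilon))$. So (5) bounds the cost of a round by $\tilde O(T_0+L/\epsilon^2)$. After round $J$, every round except the last adds a state of $\mathcal X\setminus\mathcal S_L^\to$. Together with $J+1\le|\mathcal S_L^\to|$, this bounds the number of rounds.

(c) The first claim is part of Lemma 4. Round $J+1$, all later rounds and the final round start with $\mathcal K\supseteq\mathcal S_L^\to$. In such a round, every $g\in\mathcal S_L^\to$ lies in $K^+$. It receives a policy whose navigation time is at most $\tau_{\mathcal K}(g)+\epsilon L\le\tau_{\mathcal S_L^\to}(g)+\epsilon L$. $\square$

## 5 Concluding Remarks

Under Assumption 2, autonomous exploration costs polylogarithmically many runs of a regret minimizer per layer, and the dependence on the number of layers cannot be improved. A persistent black box needs only one run.

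Two questions remain. First, when $J$ is unknown, states of $\mathcal X\setminus\mathcal S_L^\to$ may keep Algorithm 1 running after its output has become correct. We do not know whether it can always be stopped after $\tilde O(J)$ rounds. Second, we have bounded only the number of exploration steps. Evaluating the hypotheses on all buckets takes a number of black-box simulations polynomial in $S/\epsilon$, which it would be useful to reduce.

## A Proof of Theorem 2

**The environments.** Put $n:=J-1$ and

$$p:=\frac{3}{2L(1+6\epsilon)},\qquad q:=\frac3L-2p=\frac{18\epsilon}{L(1+6\epsilon)}\in\Big[\frac{9\epsilon}L,\frac{18\epsilon}L\Big].$$

Note that $p+q\le3/L$ and $p+2q\le1$.

The states are $s_0$ and all strings over $\{1,\dots,M\}$ of length at most $n$, including the empty string $\varnothing$. Let $u^-$ denote $u$ without its last symbol. Besides RESET, there is an action $a_u$ for each string $u$. The environment indexed by a string $w$ of length $n$ has the following transitions.

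- In $s_0$, action $a_\varnothing$ leads to $\varnothing$ with probability $1/L$.
- In $s_0$, action $a_u$ with $u\ne\varnothing$ leads to each of $u$ and $u^-$ with probability $3/(4L)$.
- In $u^-$, if $u$ is not a prefix of $w$, action $a_u$ leads to $u$ with probability $p$.
- In $u^-$, if $u$ is a prefix of $w$, action $a_u$ leads to $u$ with probability $p+q$ and to $s_0$ with probability $q$.

In all remaining cases, the actions $a_u$ leave the state unchanged.

**The reachable states.** The state $\varnothing$ is reachable in $L$ steps. For a nonempty prefix $u$ of $w$, consider playing $a_u$ in $s_0$ and in $u^-$. The hitting times $v$ and $x$ of $u$ from these two states solve
$$v=2L/3+x/2,\qquad(p+2q)x=1+qv.$$
Thus $v=L$ and $x=2L/3$. A policy that resets in $u^-$ enters $u$ with probability at most $3/(4L)$ per step, and so needs at least $4L/3$ steps in expectation.

Now let $u$ not be a prefix of $w$. Define $\psi(u):=0$, $\psi(u^-):=1/p=2L/3+4\epsilon L$, and $\psi:=(1+2\epsilon)L$ elsewhere. Moving to $u^-$ lowers $\psi$ by at most $L/3-2\epsilon L\in[0,L/3]$. The expected decrease of $\psi$ in one step is at most $1$:

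- In $u^-$, it is at most $p\cdot(1/p)=1$.
- In $s_0$, under an action other than $a_\varnothing$, it is at most $\frac3{4L}\big((1+2\epsilon)L+L/3-2\epsilon L\big)=1$.
- In all other cases, it is at most $(3/L)(L/3)=1$.

By optional stopping, every policy needs at least $(1+2\epsilon)L$ expected steps to reach $u$.

Hence $\mathcal S_L^\to=\mathcal X$ consists of $s_0$ and the prefixes of $w$, the depth is $J$, and $S=J+1$. A correct output determines $w$.

**A coupling.** Generate each transition from an independent uniform variable $U$, and call the step *special* if $U\le2q$. For action $a_u$ in state $u^-$, proceed as follows. In a special step, move to $u$ or $s_0$ with equal probability if $u$ is a prefix of $w$, and stay otherwise. In any other step, move to $u$ if $U\le2q+p$, and stay otherwise. Then only special steps depend on $w$.

**Exploration is slow.** Let $T\le nM/(12q)$, and let $w$ be uniformly random. Fix the seed of the explorer and the variables $U$ of the first $T$ steps. Let $F$ be the number of special steps.

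Each special step answers at most one question of the form "is $u$ a prefix of $w$?". Call an answer *new* if it is positive and $u$ is longer than every prefix confirmed before. An answer that is not new is positive exactly when $u$ is a prefix of the longest confirmed string. The times of the new answers therefore determine the whole run.

There are at most $n$ new answers. So at most $\sum_{j\le n}\binom Fj$ outputs are possible, and each is correct for at most one $w$. Since $\mathbb E\binom Fj\le(2qT)^j/j!$ and $M\ge6$, the probability of a correct output is at most
$$M^{-n}\sum_{j\le n}\frac{(nM/6)^j}{j!}\le M^{-n}(M/6)^ne^n=(e/6)^n<\frac12.$$
Success in every environment thus requires $T>nM/(12q)$.

**The black box.** Let $K\subseteq\mathcal X$, and let $u$ be the longest string in $K$. If there is none, or if $u$ has length $n$, then all transitions from $K$ are known and the black box plays optimally. Otherwise only the next symbol $j^*$ of $w$ is unknown. (Where an optimum is not attained, we use arbitrarily good approximations.)

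Call a transition from $u$ to $s_0$ under $a_{uj}$ a *signal*. A signal reveals $j^*$, and the black box plays optimally in all later episodes. Until then, it keeps a set of candidate symbols. In each episode it follows an optimal policy for the candidate with the largest optimal value. At the end of an episode, it discards $j$ if $a_{uj}$ has been played at least $n_0$ times in $u$. If no candidate is left, it uses an arbitrary symbol.

By the coupling, the value of a policy differs by at most $2qD^2$ between any two symbols. With $x:=qT/M$, the regret is therefore always at most $4qDT=4DMx$. If $x\le1$, this is at most $4DMx^\alpha$.

If $x>1$, take $n_0:=\lceil(\ln x)/q\rceil$. Then $j^*$ is discarded with probability at most $(1-q)^{n_0}\le1/x$, which contributes at most $4DM$ to the expected regret.

While $j^*$ is a candidate, optimism and the coupling bound the regret of an episode by $D$ times the probability that some candidate action is played in $u$ in a special step. For a fixed candidate, the number of episodes in which this happens is at most one more than the number of special steps among its first $n_0$ plays. Its expectation is at most $1+2qn_0\le3+2\ln x$. The expected regret is hence at most
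$$DM(7+2\ln x)\le\frac9\alpha DMx^\alpha.$$

Assumption 2 therefore holds with $\beta=1$ and $B=\frac9\alpha q^\alpha M^{1-\alpha}$. Since $L/\epsilon\in[9/q,18/q]$, we get $T_0=\Theta_\alpha(M/q)=\Theta_\alpha(ML/\epsilon)$, and $nM/(12q)=\Omega_\alpha(JT_0)$. $\square$

## B Proof of Theorem 3

We use a standard fact. Let $X_i\in[0,1]$ be adapted, with conditional means $\mu_i$. Then each of

$$\sum_{i\le N}\mu_i\le2\sum_{i\le N}X_i+2\ln\frac1{\delta'},\qquad\sum_{i\le N}X_i\le2\sum_{i\le N}\mu_i+\ln\frac1{\delta'}\tag{6}$$

holds for all $N$ with probability at least $1-\delta'$. This is Ville's inequality for the supermartingales $\exp\sum_i(\mu_i/2-X_i)$ and $\exp\sum_i(X_i-2\mu_i)$.

**The conversion.** Start with $\mathcal K=\{s_0\}$. For $i=1,2,\dots$, do the following.

1. Run one episode of the challenge MDP over $\mathcal K$ with $\sigma\equiv$ PASS, $m=1$ and $t=0$, allowing only targets outside $\mathcal K$.
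2. Draw $U_i$ uniformly from $(0,1]$ and set $r_i:=\max\{2H\sqrt{U_i},\,\epsilon L/2\}$.
3. If hypothesis $i$ steers a trial $\rho$ to a target $g$, perform $\lceil8H^2r_i^{-2}\ln(16i^2/\delta)\rceil$ further trials with $\rho$. If their mean cost is at most $\bar L-r_i/2$, add $g$ to $\mathcal K$ with the plan $\rho$.

Stop after the first episode $N$ with

$$\tfrac38\epsilon LN>B(|\mathcal K|,A)(ND)^\alpha D^\beta+3H\sqrt{N\big(|\mathcal K|+\ln(4/\delta)\big)}.\tag{7}$$

**Added states are reachable.** By Hoeffding's inequality, with probability at least $1-\delta/4$, every mean in Step 3 is accurate to within $r_i/2$. Each added state then has $c_g(\rho)\le\bar L$. By Lemma 1(ii) and induction, its output policy has navigation time at most $\bar L$, and $\mathcal K\subseteq\mathcal X$.

**No state is missed.** Let $y_i$ be the expected payoff of hypothesis $i$. It equals $\theta-c_g(\rho)$ if the hypothesis steers a trial, and $0$ otherwise.

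The event $y_i\ge2H\sqrt{U_i}$ has conditional probability $((y_i)_+/2H)^2$. It implies $c_g(\rho)\le\bar L-r_i$, so that a state is added. It therefore occurs at most $|\mathcal K|$ times. By (6) with $\delta'=\delta/4$ and the Cauchy–Schwarz inequality,
$$\sum_{i\le N}y_i\le3H\sqrt{N\big(|\mathcal K|+\ln(4/\delta)\big)}.$$

Suppose that $\mathcal S_L^\to\not\subseteq\mathcal K$ after episode $N$. By (1), every episode so far had an allowed target that was reachable in $L$ steps on the set known at that time. By Lemma 1(i), the optimal payoff of each episode was at least $3\epsilon L/8$. The regret bound and the last display then show that (7) fails. So the output is correct when the conversion stops.

**Cost.** Since $|\mathcal K|\le S$, condition (7) is met with $ND=\tilde O(T_0+SL/\epsilon^2)$.

Put $\omega:=\epsilon L/(4H)$ and $X_i:=\min\{1,\omega^2/U_i\}$. Step 3 uses at most $1+2\omega^{-2}X_i\ln(16i^2/\delta)$ trials, and $\mathbb EX_i=\omega^2(1+\ln\omega^{-2})$. By (6) with $\delta'=\delta/4$, there are $\tilde O(N+\epsilon^{-2})$ such trials in total, each of at most $H+1$ steps.

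We used four events, each failing with probability at most $\delta/4$. $\square$

## C Proof of Proposition 1

For each action $a\neq$ RESET there are two states $g_a$ and $g'_a$, from which all actions return to $s_0$. Define $p$ by $(1+p)/p=(1+2\epsilon)L$.

In the null environment, action $a$ in $s_0$ leads to each of $g_a$ and $g_a'$ with probability $p$, and otherwise stays in $s_0$. In environment $a$, these two probabilities become $(1+2\epsilon)p$ and $(1-2\epsilon)p$ for this one action.

In the null environment, all states other than $s_0$ have optimal navigation time $(1+2\epsilon)L$. In environment $a$, the state $g_a$ has navigation time at most $L$, and no other navigation time decreases. Hence $S\le2$.

(i) Always playing $a$ is optimal for both $g_a$ and $g'_a$. An induced MDP with $n$ states has at most $n$ possible targets. The merged transition law of $(s_0,a)$ is the same throughout the family unless $g_a$ or $g'_a$ is a possible target or lies in $K$. Only $O(n)$ distributions, on three outcomes each, are therefore unknown. The argument of Appendix D, with these distributions as cells, gives regret $\tilde O(\sqrt{nDT})$.

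(ii) A correct output distinguishes the null environment from environment $a$. Each play of $a$ in $s_0$ contributes $-p\ln(1-4\epsilon^2)=O(\epsilon^2/L)$ to the Kullback–Leibler divergence between them. By the chain rule and Pinsker's inequality, $a$ must be played $\Omega(L/\epsilon^2)$ times in expectation in the null environment. Summing over $a$ gives the claim. $\square$

## D Proof of Proposition 2

The proof is a standard optimistic argument. Write $\mathsf h^2(p,q):=\frac12\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. We need a classical type of comparison between total variation and Hellinger distances, which we prove for completeness.

**Lemma 5.** *Let two laws $\mathbb P,\mathbb Q$ of a finite sequence have conditional distributions $p_j,q_j$ at step $j$. Put $a_j:=\mathsf h^2(p_j,q_j)$ and $\gamma:=\mathbb E_{\mathbb P}\min\{1,\sum_ja_j\}$. Then $\mathrm{TV}(\mathbb P,\mathbb Q)\le24\sqrt\gamma$.*

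*Proof.* Work under $\mathbb P$, and let $\zeta_j:=\sqrt{q_j/p_j}-1$, evaluated at the realized outcome. Its conditional mean is $-a_j$, and its conditional second moment is at most $2a_j$. With $W:=\prod_j(1+\zeta_j)$,
$$\mathrm{TV}(\mathbb P,\mathbb Q)=\mathbb E(1-W^2)_+\le2\,\mathbb E(1-W)_+.$$
We have $(1-W)_+\le|\sum_j\zeta_j|+4\sum_j\zeta_j^2$. This is trivial if some $\zeta_j<-1/2$. Otherwise it follows from $1-W\le-\ln W$ and $\ln(1+\zeta)\ge\zeta-\zeta^2$.

Let $I_j$ be the predictable indicator of $a_1+\dots+a_j\le1$. Then
$$\mathbb E(1-W)_+\le\mathbb P\Big(\sum_ja_j>1\Big)+\mathbb E\Big|\sum_jI_j\zeta_j\Big|+4\,\mathbb E\sum_jI_j\zeta_j^2\le\gamma+(\gamma+\sqrt{2\gamma})+8\gamma\le12\sqrt\gamma.\qquad\square$$

**Confidence sets.** In case (i), the *cells* are the state-action pairs of $K$. In case (ii), they are the $Z$ pairs $(j,z_j)$, so that a step involves $d$ cells. Let $n_i(z)$ be the number of samples of cell $z$ before episode $i$, and let $\nu_i(z)$ be the number during that episode.

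We use the relative Vapnik–Chervonenkis inequalities [Boucheron *et al.*, 2005, Theorem 5.1]. For $n$ independent samples and a class of VC dimension $v$, they imply that, with probability at least $1-\delta'$, all sets $E$ in the class satisfy
$$\big(\sqrt{\hat p(E)}-\sqrt{p(E)}\big)^2\le\frac{4\big(v\ln(2n+1)+\ln(8/\delta')\big)}n.$$
Apply this to singletons and to complements of sets of size at most $v$. Take a union bound, with summable weights, over $v$, $n$ and the cells in their order of appearance.

In case (i), the set $K\cup\{g\}$ meets the support of a cell in at most $\min(\Gamma,|K|)+1$ states. So, simultaneously for all $K\subseteq\mathcal X$ and all $g$, the true and empirical merged laws of a cell satisfy
$$\mathsf h^2\le\frac{\kappa}{1+n_i(z)},\qquad\kappa=\tilde O(\min(\Gamma,|K|)).$$
In case (ii), the same inequality holds for the law of each cell, with $\kappa=\tilde O(V)$. We take $\kappa\ge1$ and nondecreasing over time.

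Call a kernel of the relevant form *plausible* if it satisfies these inequalities. The Hellinger distance obeys the triangle inequality, its square is subadditive over products, and merging states does not increase it. Hence, at any step, the merged laws under $P$ and under a plausible kernel satisfy
$$\mathsf h^2\le\sum_z\frac{4\kappa}{1+n_i(z)},$$
where the sum is over the cells involved in that step. Memory updates are known and add nothing to this distance.

**Regret.** In episode $i$, choose a plausible kernel and a policy whose value is within $i^{-2}$ of the largest possible. By optimism and Lemma 5, the regret of the episode is at most $i^{-2}+24D\sqrt{\mu_i}$, where $\mu_i$ is the conditional mean of
$$X_i:=\min\Big\{1,\ \sum_z\frac{4\kappa\,\nu_i(z)}{1+n_i(z)}\Big\}.$$
Let $C$ be the number of cells. Using $\min\{1,x\}\le2\ln(1+x)$ and telescoping for each cell, we obtain $\sum_{i\le N}X_i\le8\kappa C\ln(1+T)$.

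By (6) and the Cauchy–Schwarz inequality, with high probability the regret is
$$\tilde O\big(D\sqrt{N\kappa C}\big)=\tilde O\big(\sqrt{\kappa CDT}\big)$$
for all $N$ simultaneously. No step of the argument requires the induced MDP to stay the same between episodes, so the algorithm is persistent. Taking the failure probability to be $1/N$ gives the bound in expectation. Substituting $C=|K|A$ and $C=Z$ proves (i) and (ii). $\square$
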